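# The Structural Rules Determine Gaussian and Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounds on the gaussian complexity of a function class are usually assembled from a few structural rules. We ask which other complexity measures obey them. Suppose that a measure is monotone, is unchanged by convex hulls, does not increase under euclidean contractions, and has the right value on the class of all functions with a given bound. We prove that it equals the gaussian complexity up to absolute constants. The reason is geometric: every class can be built, by contractions and convex hulls alone, from an interval of comparable complexity. If a contraction may cost a factor of 2, as in the form of Slepian's lemma used by Bartlett and Mendelson, this uniqueness fails. Their rules then determine the complexity on $n$ points up to a factor of exact order $2^{\alpha(n)}$, where $\alpha$ is the inverse Ackermann function. We obtain corresponding results for Rademacher complexity.

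**Keywords:** Gaussian Complexity, Rademacher Averages, Convex Hulls, Slepian's Lemma, Inverse Ackermann Function

## 1. Introduction

The complexity penalty in a risk bound is seldom computed from its definition. One writes the class in terms of simpler ones and applies rules that control each step. This method was set out by Bartlett and Mendelson (2002), who applied it to decision trees, voting methods and neural networks. Since the applications use little besides the rules, one might hope to find a different penalty that can be handled in the same way. This paper determines how different it can be.

A sample turns a class $F$ into the set $T=\{(f(X_1),\dots,f(X_n)):f\in F\}$. Throughout, a *set* is a nonempty bounded subset of some $\mathbb R^n$. Define
$$w(T)=\mathbf E\sup_{t\in T}\langle g,t\rangle,\qquad b(T)=\mathbf E\sup_{t\in T}\langle \sigma,t\rangle,$$
where $g$ is standard gaussian and $\sigma$ is uniform on $\{\pm1\}^n$. The empirical gaussian and Rademacher complexities of $F$ are $(2/n)w(T\cup-T)$ and $(2/n)b(T\cup-T)$. A *contraction* is a map from a set into some $\mathbb R^m$ that does not increase euclidean distances. The following facts are well known.

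**Theorem 1** *The functional $M=w$ obeys these rules, with $\kappa=1$.*

1. *If $S\subseteq T$, then $M(S)\le M(T)$.*
2. *$M(\operatorname{conv}T)=M(T)$.*
3. *$M(aT)=|a|M(T)$ for $a\in\mathbb R$.*
4. *$M(S+T)\le M(S)+M(T)$.*
5. *$M(\phi(T))\le\kappa M(T)$ for every contraction $\phi$.*

Rules 1–4 are one-sided forms of parts of Theorem 12 of Bartlett and Mendelson (2002). Rule 5 with $\kappa=2$ is their Lemma 13, the source of their results on Lipschitz and boolean combinations. With $\kappa=1$ it is the Sudakov–Fernique inequality.

The diameter also obeys these rules, so a normalization is needed. We prescribe the value on the class of all functions bounded by $a$.

**Definition 2** *A* complexity measure *assigns a number $M(T)\in[0,\infty)$ to every set, in every dimension. It is* calibrated *if it agrees with $w$ on every cube, that is, $M([-a,a]^n)=an\sqrt{2/\pi}$ for all $a\ge0$ and $n\ge1$.*

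Our first result is that three of the rules leave only constants undetermined. Here and below, $c$ and $C$ are positive absolute constants, which may differ between occurrences.

**Theorem 3** *If a calibrated complexity measure $M$ obeys rules 1, 2 and 5 with $\kappa=1$, then $c\,w(T)\le M(T)\le C\,w(T)$ for every set $T$.*

The value $\kappa=1$ is essential. To describe what happens otherwise, let $A_0(s)=s+1$ and $A_{d+1}(s)=A_d^{(s+1)}(s)$, where the superscript denotes iteration. The inverse Ackermann function is $\alpha(n)=\min\{d:A_d(1)\ge n\}$ (see Cormen et al., 2009). Let
$$S_n=\{\pm e_i/\sqrt{\ln(i+1)}:1\le i\le n\}.$$
This example goes back to Dudley (1967), and it satisfies $c\le w(S_n)\le C$.

**Theorem 4** *Let $\kappa\ge1$.*

*(a) If a calibrated complexity measure $M$ obeys rules 1–5, then for every $T\subset\mathbb R^n$,*
$$\frac{w(T)}{3\kappa}\le M(T)\le C\kappa^{\alpha(n)+4}\,w(T).$$

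*(b) There are a constant $c_\kappa>0$ and a calibrated complexity measure $M_\kappa\ge w$ obeying rules 1–5 such that, for every $n$,*
$$M_\kappa(S_n)\ge c_\kappa\,\kappa^{\alpha(n)}\,w(S_n).$$

Thus the rules with $\kappa=2$ can establish every true upper bound on gaussian complexity to within $O(2^{\alpha(n)})$, and they cannot establish that $w(S_n)$ is bounded.

The closest earlier characterization is Hadwiger's: a continuous, rigid-motion invariant functional on convex bodies that satisfies rule 4 with *equality* is a multiple of $w$ (see Schneider, 2014, Section 3.3). His averaging over rotations gives the lower bound in Theorem 4(a). With an inequality in rule 4, rotation invariance allows a gap of order $\sqrt{n/\ln n}$ (Section 5). Chaining as in Dudley (1967) can be carried out with rules 1–5, but can lose a factor $\ln n$. Talagrand (1987) reduced every set to a weighted union of finite sets, and we use his theorem. The usual estimate for that union relies on tail probabilities, which an abstract measure does not have. Our upper bounds replace this step by a geometric construction.

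In learning theory, versions of the rules have been verified for transductive and sequential complexities (El-Yaniv and Pechyony, 2009; Rakhlin et al., 2015) and for exponential moments of suprema (Golowich et al., 2018; Barron and Klusowski, 2019). We know of no earlier work on the converse question.

Section 2 proves Theorem 3. Section 3 proves Theorem 4, by showing that sharp bounds need $\alpha(n)+O(1)$ nested contractions. Section 4 treats Rademacher complexity, and Section 5 gives examples showing that the hypotheses are needed.

## 2. Building Classes from an Interval

We write $|\cdot|$ for the euclidean norm, $B$ for its unit ball, and $B_E=B\cap E$ for a subspace $E$. Every contraction extends to a contraction of the whole space (Kirszbraun, 1934), and we use this without comment.

Write $T\to S$ if $S\subseteq\operatorname{conv}\phi(T)$ for some contraction $\phi$, and $T\rightsquigarrow S$ if a finite chain of such steps leads from $T$ to $S$. Both relations are preserved if we scale the two sides equally, take their products with the same set, or replace either by an isometric copy.

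**Theorem 5** *For every set $T$ there are an interval $\mathcal I$ and a cube $Z$ such that*
$$\mathcal I\rightsquigarrow T\rightsquigarrow Z,\qquad w(\mathcal I)\le Cw(T),\qquad w(Z)\ge cw(T).$$

Theorem 3 follows, because its hypotheses give $w(Z)=M(Z)\le M(T)\le M(\mathcal I)=w(\mathcal I)$. Since no step increases $w$, we also obtain a description of $w(T)$ without probability. Up to constants, it is the least length of an interval from which $T$ can be built.

The proof passes through a universal set. Let $E_1,E_2,\dots$ be mutually orthogonal coordinate spaces with $\dim E_s=2^s$. Put
$$U_s=[-2^{-s},2^{-s}]^{2^s}\subset E_s,\qquad \rho_s=2^{-s/2},\qquad U_I=\bigcup_{s\in I}U_s,$$
and write $[L]=\{1,\dots,L\}$. The cube $U_s$ has radius $\rho_s$, and $w(U_s)=\sqrt{2/\pi}$.

If $j>s$, divide the coordinates of $E_j$ into $2^{j-s}$ equal blocks and place a copy of $U_s$ on each. Then
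$$U_j\text{ is the Minkowski average of these copies of }U_s.\tag{1}$$

**Lemma 6** *If $T\subset\mathbb R^n$ and $L=n+1$, then $Cw(T)\,U_{[L]}\to T$.*

**Proof** We may assume $0\in T$. By the theorem of Talagrand (1987; 2005, Section 2.1), there are $t_1,t_2,\dots\in\mathbb R^n$ with $|t_i|\le Cw(T)/\sqrt{\ln(i+1)}$ such that $T$ lies in the closed convex hull of $\{0,t_1,t_2,\dots\}$.

For $s<L$, let $T_s$ consist of the $t_i$ with $2^{2^{s-1}}\le i+1<2^{2^s}$. The remaining $t_i$ lie in a ball of radius $Cw(T)\rho_L$. That ball lies in the convex hull of a set $T_L$ of at most $5^n\le2^{2^L}$ points of twice that norm. Hence
$$T\subseteq\operatorname{conv}(\{0\}\cup T_1\cup\dots\cup T_L),\qquad \#T_s\le2^{2^s},\qquad T_s\subseteq Cw(T)\rho_sB.$$

Put $m=2^s$, and let $Y_s$ be a maximal $\rho_s/20$-separated subset of $[1/(2m),1/m]^m\subset U_s$. A ball of radius $\rho_s/20$ in $E_s$ has volume at most $(\sqrt{2\pi e}/(20m))^m$, so $\#Y_s\ge2^m$. Each point of $Y_s$ has norm at least $\rho_s/2$. It is therefore at distance at least $\rho_s/20$ from every other point of $\{0\}\cup Y_1\cup\dots\cup Y_L$. Consequently, any map that fixes $0$ and sends each $Y_s$ onto $T_s$ has Lipschitz constant at most $Cw(T)$. ■

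The next lemma duplicates a cube inside a union. The price is proportional to the radius of that cube, which is much smaller than its gaussian average when $s$ is large.

**Lemma 7** *Let $I$ be finite and $s_1,\dots,s_m\in I$. Let $O_a$ be a linear isometric embedding of $E_{s_a}$. Suppose the ranges of the $O_a$ are orthogonal to one another and to every $E_s$ with $s\in I$. Then*
$$U_I\times\prod_{a=1}^m\{0,2\rho_{s_a}\}\ \to\ U_I\cup\bigcup_{a=1}^mO_aU_{s_a}.$$

**Proof** Send $(u,0)$ to $u$ for $u\in U_I$, and $(u,2\rho_{s_a}e_a)$ to $O_au$ for $u\in U_{s_a}$. Each of these $m+1$ pieces is mapped isometrically.

Consider a point of piece $a\ge1$, with first component $u$, and a point of another piece, with first component $u'$. Either $u'\in U_{s_a}$ or $u'\perp u$, so $\langle u,u'\rangle\le\rho_{s_a}^2$. The squared distance between the two points is at least
$$|u-u'|^2+4\rho_{s_a}^2\ge|u|^2+|u'|^2.$$
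The right side is the squared distance between their images, which are orthogonal. ■

The auxiliary factors can all be made from one interval.

**Lemma 8** *Let $R=\prod_j[0,\Delta_j]$ and $\Lambda(R)=\sum_j\sqrt{\Delta_j}$. Then $R$ lies in the convex hull of a curve through $0$ of length $2\Lambda(R)^2$.*

**Proof** Discard sides of length zero and put $\ell_j=\Lambda(R)\sqrt{\Delta_j}$. Since $\sum_j\Delta_j/\ell_j=1$, the box lies in the convex hull of $0$ and the points $\ell_je_j$. Let the curve go from $0$ to each of these points and back. ■

For the passage from $T$ to a cube we need two more lemmas. The second is a form of Hadwiger's rounding argument.

**Lemma 9** *For contractions $\phi_1,\dots,\phi_m$ of $T$ into one space,*
$$T\times[0,2\operatorname{diam}T]^m\to\frac1m\sum_a\phi_a(T).$$

**Proof** Translate the images so that each contains $0$. Then $(t,2\operatorname{diam}(T)e_a)\mapsto\phi_a(t)$ is a contraction, and the convex hull of its image contains the average. ■

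**Lemma 10** *For convex $T\subset\mathbb R^n$, there are orthogonal maps $O_1,\dots,O_m$ such that $\frac1m\sum_aO_aT$ contains a cube $Z$ with $w(Z)\ge w(T)/3$.*

**Proof** If $T$ is a point, use the identity and its negative. Otherwise, let $O$ be a uniformly random orthogonal map. For every unit vector $x$,
$$\mathbf E\sup_{t\in T}\langle x,Ot\rangle=w(T)/\mathbf E|g|\ge w(T)/\sqrt n.$$
Apply the law of large numbers on a fine net of the sphere. It gives a finite average whose support function is at least $3w(T)/(4\sqrt n)$ on the whole sphere. This convex set contains $[-a,a]^n$ for $a=w(T)/(2n)$. ■

**Proof** *(of Theorem 5)* Apply Lemma 7 to place two copies of $U_s$ on the two halves of $E_{s+1}$. By (1), their convex hull contains $U_{s+1}$, so
$$U_{[s]}\times[0,2\rho_s]^2\to U_{[s+1]}.$$
Hence $U_1\times\prod_{s<L}[0,2\rho_s]^2\rightsquigarrow U_{[L]}$. The left side is a translate of a box with $\Lambda\le C$, whatever the value of $L$. Lemmas 8 and 6 now give the interval.

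For the cube, we may assume that $T$ is convex, contains $0$, and has diameter $D>0$. Take $O_1,\dots,O_m$ and $Z$ from Lemma 10.

The scaled Cartesian power $T_j=2^{-j}T^{2^j}$ has diameter $2^{-j/2}D$, and $T_{j+1}$ is the average of two orthogonal copies of $T_j$. Use Lemma 9 for $j=0,\dots,J-1$. Then use it once more, with $O_a$ acting on every factor of $T_J$. This gives
$$T\times R\rightsquigarrow2^{-J}Z^{2^J},$$
where the box $R$ has two sides of length $2^{1-j/2}D$ for each $j<J$, and $m$ sides of length $2^{1-J/2}D$. The right side is a cube with gaussian average $w(Z)$. Choosing $2^{J/4}\ge m$ ensures $\Lambda(R)^2\le CD$.

It remains to show that $T\to c(T\times R)$. Let $\Gamma$ be the curve that Lemma 8 gives for $R$, and choose $v\in T$ with $|v|=D/3$. The subsets $T/12$ and $[v/2,v]$ of $T$ are at distance at least $D/12$ from each other. Map the first onto $T\times\{0\}$ by dilation, and the second onto $\{0\}\times\Gamma$ at constant speed. This map has Lipschitz constant at most $C$, and the convex hull of its image contains $\frac12(T\times R)$. ■

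## 3. The Number of Contractions

When $\kappa>1$, every nested use of rule 5 has a cost. We record these costs in a polynomial.

**Definition 11** *The* certificates *of a set are the polynomials in $z$ obtained by finitely many of the following steps.*

*(i) A set $T$ of at most two points has the constant certificate $w(T)$.*

*(ii) If $T$ has certificate $p$, so does every nonempty subset of $\operatorname{conv}T$.*

*(iii) If $S$ and $T$ have certificates $p$ and $q$, then $S+T$ has certificate $p+q$.*

*(iv) If $T$ has certificate $p$ and $\phi$ is a contraction, then $\phi(T)$ has certificate $zp$.*

Certificates have nonnegative coefficients. We write $p_{\ge d}$ for the sum of the coefficients of degree at least $d$. Scaling every step shows that $aT$ has certificate $|a|p$ whenever $T$ has certificate $p$.

If $M$ obeys rules 1–5 and $M\le\beta w$ on sets of at most two points, induction gives
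$$M(T)\le\beta\,p(\kappa)\tag{2}$$
for every certificate $p$ of $T$. In particular, $w(T)\le p(1)$.

**Theorem 12** *(a) Every $T\subset\mathbb R^n$ has a certificate of degree at most $\alpha(n)+3$ with $p(1)\le Cw(T)$.*

*(b) Let $n$ be sufficiently large and $D=\alpha(n)-5$. Every certificate of $S_n$ satisfies*
$$p_{\ge D}+\frac{p(1)}{A_{D+2}(1)}\ge c.$$

So depth $\alpha(n)+3$ always gives a bound of the correct order, while depth $\alpha(n)-6$ loses a factor that tends to infinity.

**Proof** *(of Theorem 4)* A two-point set lies in an isometric image of an interval with the same gaussian average. Thus (2) holds with $\beta=\kappa$, and Theorem 12(a) gives the upper bound in (a). Lemma 10, applied to $\operatorname{conv}T$, gives $\kappa M(T)\ge M(Z)\ge w(T)/3$.

For (b), let $M_\kappa(T)$ be the infimum of $p(\kappa)$ over all certificates of $T$. It obeys rules 1–5 by construction, and $M_\kappa\ge w$. A cube is the convex hull of a sum of two-point sets whose gaussian averages add up to its own. Hence $M_\kappa$ is finite and calibrated.

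Since $p(\kappa)\ge\max\{\kappa^Dp_{\ge D},p(1)\}$, Theorem 12(b) gives
$$M_\kappa(S_n)\ge c\min\{\kappa^D,A_{D+2}(1)\}.$$
For $d\ge2$ we have $A_{d+1}(1)=A_d(A_d(1))\ge2^{A_d(1)}$. The minimum is therefore $\kappa^D$ for all but finitely many $n$, and the others are absorbed in $c_\kappa$. ■

### 3.1 Shallow Certificates

With sums available, (1) lets us pass from $U_s$ to any later cube in one step. The following tree schedules these steps.

**Lemma 13** *For $d\ge0$ and $s\ge1$, the integers in $[s,A_d(s))$ are the vertices of a tree with root $s$ and height at most $d$, in which children exceed their parents and each vertex $j$ has at most $j+1$ children.*

**Proof** For $d=0$ the tree is a single vertex. To pass from $d$ to $d+1$, put $c_1=s+1$ and $c_{i+1}=A_d(c_i)$. Attach to $s$ the trees on $[c_i,c_{i+1})$ for $1\le i\le s+1$. Then $c_{s+2}\ge A_{d+1}(s)$, and deleting the largest vertices leaves the required tree. ■

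**Proof** *(of Theorem 12(a))* Lemma 13 gives such a tree on $[n+1]$, of height at most $\alpha(n)+2$. Let $I_h$ consist of the vertices of depth at most $h$, and let $\pi(j)$ be the parent of $j$. We work in a space with enough spare coordinates to write the products in Lemma 7 as sums.

The square $U_{I_0}=U_1$ has certificate $p_0=\sqrt{2/\pi}$. Suppose $U_{I_h}$ has certificate $p_h$. For each $j\in I_{h+1}\setminus I_h$, choose one of the copies of $U_{\pi(j)}$ in $E_j$ described in (1). By Lemma 7, the union of $U_{I_h}$ and the chosen copies has certificate
$$p_{h+1}=z\Big(p_h+\sqrt{2/\pi}\sum_{j\in I_{h+1}\setminus I_h}\rho_{\pi(j)}\Big).$$
The Minkowski average of these unions, over all choices, has the same certificate. By (1), it contains $U_{I_{h+1}}$.

Thus $U_{[n+1]}$ has a certificate of degree at most $\alpha(n)+2$ with
$$p(1)\le1+\sum_{s\ge1}(s+1)\rho_s\le C.$$
Lemma 6 uses one further contraction. ■

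### 3.2 A Lower Bound on the Depth

The set $S_n$ has substantial complexity at every scale. We shall show that a set with a shallow certificate has very little in some range of scales. For positive integers $k$ and $K$, define
$$Q(T;k,K)=\inf\Big\{\frac rk+w(V)+K\rho\ :\ T\subseteq rB_E+V+\rho B,\ \dim E\le k\Big\},$$
where $V$ is any set and $r,\rho\ge0$. The low-dimensional part and a sufficiently small ball cost little, so $Q$ measures what lies between them. We call $(k,K)$ a *window*.

Three-part decompositions of this kind, with a window chosen by pigeonholing, are familiar from regularity lemmas (see Tao, 2007). The resulting dependence on depth resembles that found for superconcentrators by Dolev et al. (1983).

The functional $Q$ is translation invariant, obeys rules 1–3, and is at most $w$. Since $w(\{s,t\})=|s-t|/\sqrt{2\pi}$, it also satisfies
$$Q(\{s,t\};k,K)\le2w(\{s,t\})/k.\tag{3}$$

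We use two standard gaussian estimates (see Vershynin, 2018). Sudakov's inequality says that a $\delta$-separated subset of $T$ has at most $\exp(Cw(T)^2/\delta^2)$ points. Gaussian concentration gives, for $W_1,\dots,W_N\subseteq\delta B$,
$$w\Big(\bigcup_aW_a\Big)\le\max_aw(W_a)+\delta\sqrt{2\ln N}.\tag{4}$$

**Lemma 14** *If $32k\le n$ and $K\ge k$, then $Q(S_n;k,K)\ge c$.*

**Proof** Put $\theta=(\ln(32k+1))^{-1/2}$. Then $\operatorname{conv}S_n$ contains $\theta e_i$ for $i\le32k$. Suppose these points lie in $rB_E+V+\rho B$ with $\dim E\le k$.

If $\rho\ge\theta/4$, then $K\rho\ge c$. Suppose instead that $\rho<\theta/4$. The orthogonal projection $P_E$ satisfies $\sum_i|P_Ee_i|^2\le k$, so at least $16k$ of the indices $i\le32k$ have $|P_Ee_i|\le1/4$. Projecting onto $E^\perp$ shows that the corresponding points of $V$ are separated by at least $(\sqrt2-1/2)\theta-2\rho\ge0.4\,\theta$. Sudakov's inequality gives $w(V)\ge c$. ■

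A contraction hardly increases $Q$, provided that we raise the lower end of the window. Write $k'=2^{2^k}$, and let $k_*$ be a sufficiently large absolute constant.

**Lemma 15** *For $k\ge k_*$, every $K$ and every contraction $\phi$,*
$$Q(\phi(T);k',K)\le(1+1/k)\,Q(T;k,K).$$

**Proof** We may assume $T$ is not a point. Take a decomposition $T\subseteq rB_E+V+\rho B$ and rescale so that $r/k+w(V)+K\rho=1$. Then $r\le k$ and $\operatorname{diam}V\le3$. Put $W=\phi(rB_E+V)$, so that $\phi(T)\subseteq W+\rho B$. After a translation, $W\subseteq(2k+3)B$.

Let $\delta=k^{-3}$. Partition $rB_E$ into $N\le(3k^4)^k$ sets $X_a$, each lying in a ball of radius $\delta$ in $E$. The sets $W_a=\phi(X_a+V)$ cover $W$, and Theorem 1 gives
$$w(W_a)\le w(V)+\delta\sqrt k\le2.$$
By Sudakov's inequality, each $W_a$ has a $\delta$-net of at most $\exp(Ck^6)$ points. The span $E'$ of all these nets has dimension at most $(3k^4)^k\exp(Ck^6)\le k'$.

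Let $P$ be the orthogonal projection onto $(E')^\perp$. Then $PW_a\subseteq\delta B$, so (4) gives
$$w(PW)\le w(V)+\delta\sqrt k+\delta\sqrt{2\ln N}\le w(V)+\frac1{2k}.$$
Finally, $\phi(T)\subseteq(2k+3)B_{E'}+PW+\rho B$, and $(2k+3)/k'\le1/(2k)$. ■

A sum can combine arbitrarily many low-dimensional parts. To control it, we choose at random among many smaller windows.

**Lemma 16** *Let $m=9k^3$ and $3k\le k_1<\dots<k_{m+1}$. Suppose that $K_j\le K$ and $k_{j+1}\ge9k^3K_j^2$ for $j\le m$. Then, for any finite family of sets $T_a$ in one space,*
$$\frac1m\sum_{j=1}^mQ\Big(\sum_aT_a;k_j,K_j\Big)\le\sum_aQ(T_a;k,K).$$

**Proof** Take decompositions $T_a\subseteq r_aB_{F_a}+V_a+\eta_aB$ with $\dim F_a\le k$. Put $r=\sum_ar_a$ and $\Sigma=r\sum_ar_aP_{F_a}$. By the Cauchy–Schwarz inequality,
$$\sum_ar_a|P_{F_a}x|\le|\Sigma^{1/2}x|\qquad\text{for all }x.$$
Hence $\sum_ar_aB_{F_a}$ lies in the ellipsoid $\Sigma^{1/2}B$. Its semi-axes $\lambda_1\ge\lambda_2\ge\cdots$, continued by zeros, satisfy $\lambda_1\le r$ and $\sum_i\lambda_i^2\le kr^2$.

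For each $j$, the ellipsoid lies in the sum of its projections onto three groups of axes.

- The first $k_j$ axes give a low-dimensional part, which costs at most $r/k_j\le r/(3k)$.
- The axes beyond $k_{j+1}$ give a set of radius at most $r\sqrt{k/k_{j+1}}\le r/(3kK_j)$, which costs at most $r/(3k)$.
- The remaining axes give a set with gaussian average at most $\beta_j=(\sum_{k_j<i\le k_{j+1}}\lambda_i^2)^{1/2}$.

Since $\sum_j\beta_j^2\le kr^2$, the average of the $\beta_j$ is at most $r\sqrt{k/m}=r/(3k)$. The left side of the claim is therefore at most $r/k+\sum_aw(V_a)+K\sum_a\eta_a$. Now take the infimum over the decompositions. ■

One level of the Ackermann hierarchy provides room for both lemmas. Put $u(k)=27(k')^3+3$ and $H_i(k)=A_i(u(k))$. The next lemma is proved in Appendix A.

**Lemma 17** *Let $i\ge3$ and $k\ge k_*$. The numbers $k_j=A_i^{(3j)}(k)$ and $K_j=H_i(k_j)$ satisfy the hypotheses of Lemma 16, with $k'$ in place of $k$ and $K=H_{i+1}(k)$. Moreover, $H_{D+3}(A_{D+2}(1))\le A_{D+4}(1)$ for all large $D$.*

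**Proof** *(of Theorem 12(b))* Put $\nu=A_{D+2}(1)$, which exceeds $k_*$ for large $n$. We define random windows $(k^{[d]},K^{[d]})$ for $0\le d\le D$, with $K^{[d]}=H_{D+3-d}(k^{[d]})$. Start from $k^{[0]}=\nu$. Given window $d$, choose window $d+1$ uniformly from the $m$ windows that Lemma 17 provides for $k=k^{[d]}$ and $i=D+2-d$.

Then $k^{[d]}\ge2^d\nu$, and
$$32k^{[D]}\le K^{[D]}\le K^{[0]}\le A_{D+4}(1)<n.\tag{5}$$
The distribution of the windows does not depend on any set.

We claim that every set $T$, in any dimension, and every certificate $p$ of $T$ satisfy
$$\mathbf E\,Q(T;k^{[d]},K^{[d]})\le\gamma_d\Big(p_{\ge d}+\frac{2p(1)}\nu\Big),\qquad\gamma_d=\prod_{h=0}^{d-1}\Big(1+\frac1{2^h\nu}\Big)\le2.\tag{6}$$
For $d=0$, this follows from $Q\le w\le p(1)$.

Assume (6) for some $d<D$. By induction on Definition 11, we can write $T\subseteq\operatorname{conv}\sum_aT_a$ and $p=\sum_ap_a$, where each certificate $p_a$ of $T_a$ comes directly from step (i) or step (iv). Lemmas 16 and 17 give
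$$\mathbf E\,Q(T;k^{[d+1]},K^{[d+1]})\le\sum_a\mathbf E\,Q\big(T_a;(k^{[d]})',K^{[d]}\big).$$

A term from step (i) is at most $2p_a(1)/\nu$, by (3). For a term from step (iv), write $T_a=\phi(S)$ and $p_a=zq$, where $q$ is a certificate of $S$. Lemma 15 and the induction hypothesis bound this term by $\gamma_{d+1}(q_{\ge d}+2q(1)/\nu)$. Since $q_{\ge d}=(p_a)_{\ge d+1}$ and $q(1)=p_a(1)$, summing over $a$ proves (6) for $d+1$.

Take $d=D$ and $T=S_n$. By (5) and Lemma 14, the left side of (6) is at least $c$. ■

## 4. Rademacher Complexity

Rademacher averages do not obey rule 5 with any fixed constant. The appropriate replacement is the following.

5′. *$M(\phi(T))\le\kappa M(T)$ whenever $\phi:\mathbb R^n\to\mathbb R^m$ increases neither $\ell_1$ nor $\ell_2$ distances.*

Such maps include signed permutations of the sample and composition with a 1-Lipschitz function at each sample point.

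Let $B_1^n$ be the unit ball of $\ell_1^n$. The theorem of Bednorz and Latała (2014) states that every $T\subset\mathbb R^n$ satisfies
$$T\subseteq V+\rho B_1^n\quad\text{for some }V,\rho\text{ with}\quad w(V)+\rho\le Cb(T).\tag{7}$$
A map as in rule 5′ sends $V+\rho B_1^n$ into $\phi(V)+\rho B_1^m$. Since $b\le\sqrt{\pi/2}\,w$, it follows that $b$ obeys rule 5′ with an absolute constant.

**Theorem 18** *Let $M$ obey rules 1–4 and 5′ with $\kappa\ge1$. Suppose that $M\le2b$ on sets of at most two points and on the balls $B_1^n$, and that $M\ge b/2$ on cubes. Then every $T\subset\mathbb R^n$ satisfies*
$$\frac{b(T)}{2\kappa}\le M(T)\le C\kappa^{\alpha(n)+3}\,b(T).$$
*In particular, $M$ is equivalent to $b$ when $\kappa=1$. For every $\kappa\ge1$, some such $M$ attains the upper bound, to within a factor depending only on $\kappa$, in all dimensions $n=m^3$.*

**Proof** The function $x\mapsto\mathbf E\sup_{t\in T}\sum_i\sigma_ix_it_i$ is convex and even in each coordinate. Its average over permutations of $x$ is therefore at least $b(T)\|x\|_1/n$. So the average of $\operatorname{conv}T$ over all signed permutations contains $[-a,a]^n$ whenever $0\le a<b(T)/n$. This gives the lower bound.

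For the upper bound, let $J_Nx=N^{-1/2}(x,\dots,x)$, with $N$ copies of $x$. This is a euclidean isometry, and its adjoint satisfies $|J_N^*y|\le\|J_N^*y\|_1\le N^{-1/2}\|y\|_1$. Define
$$\tilde M(T)=\sup_NM(J_NT).$$
Then $\tilde M$ obeys rules 1–4 and is at most $3w$ on sets of at most two points. In particular, it is finite.

If $\phi:\mathbb R^n\to\mathbb R^m$ is a contraction, then $J_N\circ\phi\circ J_{mN}^*$ increases neither $\ell_1$ nor $\ell_2$ distances. It maps $J_{mN}T$ onto $J_N\phi(T)$. Hence $\tilde M$ obeys rule 5. By (2) and Theorem 12(a),
$$M\le\tilde M\le C\kappa^{\alpha(n)+3}w$$
on subsets of $\mathbb R^n$. Apply this to the set $V$ in (7), and use $M(B_1^n)\le2$.

For the last statement, take
$$M(T)=\inf\{M_\kappa(V)+\rho:T\subseteq V+\rho B_1^n\}.$$
It obeys rules 1–4 and 5′, and $M\ge\sqrt{2/\pi}\,b$. Also $M(B_1^n)\le1$, and Khintchine's inequality gives $M\le w\le2b$ on two-point sets.

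Let $T=J_{m^2}S_m\subset\mathbb R^{m^3}$, so that $b(T)\le C$. If $T\subseteq V+\rho B_1^{m^3}$, then
$$S_m\subseteq J_{m^2}^*V+[-\rho/m,\rho/m]^m,$$
and so $M_\kappa(S_m)\le\kappa M_\kappa(V)+\rho$. Thus $M(T)\ge M_\kappa(S_m)/\kappa$. The result follows from Theorem 4(b), because $\alpha(m^3)\le\alpha(m)+1$ for large $m$. ■

## 5. Examples

Each functional $N$ below is at most $Cw$ on cubes. For a small constant $c$, the measure $\max\{w,cN\}$ is then calibrated, and it obeys the rules listed for $N$.

### 5.1 Entropy Integrals

Let $N(T)=\int_0^\infty\sqrt{\ln P(T,\epsilon)}\,d\epsilon$, where $P(T,\epsilon)$ is the euclidean packing number. It obeys rules 1, 3 and 5 with $\kappa=1$, and $N(S_n)\ge c\ln\ln n$ for large $n$. So Theorem 3 needs the convex hull rule.

### 5.2 Kernel Bounds

Let $N(T)$ be the infimum of $\sqrt{\operatorname{tr}K}$ over positive semidefinite matrices $K$ for which a translate of $K^{1/2}B$ contains $T$. This is the best estimate obtained by placing the class in a ball of a kernel space and using Lemma 22 of Bartlett and Mendelson (2002).

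It obeys rules 1–4, the last by the Cauchy–Schwarz step in Lemma 16. It also obeys rule 5 with $\kappa=1$ for *linear* contractions. However, $N(B_1^n)=\sqrt n$, whereas $w(B_1^n)\le\sqrt{2\ln(2n)}$. So Theorems 3 and 4 need nonlinear maps.

### 5.3 Pointwise Contractions

Let $N(T)=(\sum_i\sup_{s,t\in T}(s_i-t_i)^2)^{1/2}$. It obeys rules 1–4, and it does not increase when a 1-Lipschitz function is applied to each coordinate. Yet $N(B_1^n)=2\sqrt n$. So the coordinatewise contraction principle cannot replace rule 5.

## Appendix A. Proof of Lemma 17

The functions $A_i(x)$ increase in both arguments. Since $A_2(x)\ge2^x$, the value $A_3(x)$ is at least a tower of twos of height $x$. We may therefore choose $k_*$ so that $A_i(x)\ge u(x)\ge x^3$ for all $i\ge3$ and $x\ge k_*$.

Here $m=9(k')^3$ and $u(k)=3(m+1)$. First, $k_1\ge u(k)\ge9(k')^3\ge3k'$. Next, $k_1\le K_j\le A_i^{(2)}(k_j)$, so
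$$k_{j+1}\ge A_i(K_j)\ge K_j^3\ge9(k')^3K_j^2.$$
Finally, for $j\le m$,
$$K_j\le k_{m+1}=A_i^{(u(k))}(k)\le A_{i+1}(u(k))=H_{i+1}(k).$$

For the second assertion, put $\nu=A_{D+2}(1)$. If $D$ is large, then $u(\nu)\le A_{D+2}(\nu)=A_{D+3}(1)$. Hence $H_{D+3}(\nu)\le A_{D+3}(A_{D+3}(1))=A_{D+4}(1)$. ■
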